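# Exact Density Control near Gaussian Mixtures with an Order-Optimal Number of Affine Laws, via a Dimension-Free Spectral Gap in SO(n)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian mixture steering moves the state density of a discrete-time linear system by drawing one law at random from a finite library of affine control laws. When the true densities are only approximately mixtures, an error remains at the terminal time. We determine how many laws are needed to remove it. Consider a controllable noise-free system with $n\ge3$ states, and nominal initial and target mixtures with $r$ and $t$ components. We construct one library of $\Lambda^{O(1)}(r+t+\log n)$ laws that steers exactly between any two densities lying within a factor $\Lambda\ge 2$ of the nominal ones. No smoothness is assumed, and only the selection probabilities depend on the true densities. For fixed $\Lambda$, this count is optimal in the worst case up to a constant factor, and a selection with terminal $L^1$ error $\delta$ takes $\mathrm{poly}(n,r,t,1/\delta)$ operations and density evaluations. The proof rests on a result of independent interest: for $n\ge3$, the group $SO(n)$ has a subset of bounded size whose spectral gap is bounded below independently of $n$.

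## I. Introduction

This paper studies finite-horizon density steering by randomized affine policies. Such a policy stores finitely many affine control laws, observes the initial state, and draws one law with state-dependent probabilities. Balci and Bakolas [1] showed that these policies steer one Gaussian mixture model (GMM) to another without a grid, and they computed the probabilities from a linear program (LP). For mixtures with $r$ and $t$ components, a vertex solution uses at most $r+t-1$ laws in any dimension.

The purpose of the mixtures is to stand in for general densities. For those, [1, Prop. 5] shows that a relative error $\varepsilon$ in the initial fit leads to a relative error of at most $\varepsilon$ at the terminal time. Reducing the error in that framework requires a finer fit and more laws. Two questions follow. Can the error be removed with a library that is fixed in advance? If so, does its size escape the curse of dimensionality?

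***Literature Review:*** Covariance steering [2] treats Gaussian endpoints. Its extension to mixtures in [1] builds on the componentwise transport of [3], [4]. Later work covers Markov policies [5], nonlinear dynamics [6] and mixture noise [7]. In all of these the endpoints are modeled as mixtures.

Exact rearrangement by finitely many maps is studied in geometry as equidecomposition. The closest result is due to Grabowski, Máthé and Pikhurko [8]: for $n\ge3$, bounded measurable sets in $\mathbb R^n$ with nonempty interior and equal volume are measurably equidecomposable by isometries. They combine a spectral gap with the matching theorem of Lyons and Nazarov [9]. We follow that outline, but their theorem concerns a fixed dimension.

The obstacle in high dimension is the spectral gap. Finite sets of rotations with a gap exist for each $n\ge3$ [10], [11], but the known constructions deteriorate as $n$ grows. Breuillard and Lubotzky [12] ask whether the gap can be made uniform in $n$. Kassabov [13] solved the corresponding problem for alternating groups. Chen et al. [14] used his theorem to obtain gaps in unitary groups, for tensor powers up to an order that depends on the dimension.

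***Main Contributions:*** The steering results concern controllable noise-free systems with $n\ge3$.

First, $\Lambda^{O(1)}(r+t+\log n)$ affine laws steer exactly between all densities within a factor $\Lambda\ge2$ of two nominal mixtures (Theorem 2). For fixed $\Lambda$, terminal $L^1$ error $\delta$ is achieved with $(r+t)\delta^{-O(1)}$ density evaluations per initial state, whatever the dimension.

Second, if both fits have relative error at most $\varepsilon\le1/2$, then any policy of [1] that connects the fits can be made exact by adding $O(r+t+\log n)$ laws. These are used with probability $2\varepsilon$. Each expected stage cost grows by at most $\varepsilon$ times a constant determined by the system, the cost and the second moments of the fits (Corollary 1).

Third, for fixed $\Lambda$ the order $r+t+\log n$ is optimal in the worst case (Theorem 3). The logarithm is needed even when both nominal densities are single Gaussians.

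Finally, we answer the question in [12] affirmatively. Boundedly many rotations have a dimension-free spectral gap in all nontrivial irreducible representations of $SO(n)$ (Theorem 1).

***Organization of the Paper:*** Section II states the problem and the results we quote. Section III proves the uniform gap, and Section IV turns it into a mixing rule for the Gaussian distribution. Section V computes the selection probabilities. Section VI assembles the policy, Section VII proves the lower bounds, and Section VIII concludes.

## II. Problem Formulation

**Notation:** We write $[M]=\{1,\dots,M\}$, and $g$ is the standard Gaussian density on $\mathbb R^n$. The letters $C,c$ denote positive absolute constants, which may change from line to line. The order on self-adjoint operators is $\succeq$, and $\operatorname{avg}$ is a uniform average. All representations are continuous and unitary. For $V\subseteq[n]$, the subgroup of $SO(n)$ that fixes the coordinates outside $V$ is $SO(V)$. In a given representation, $\Pi_V$ is the orthogonal projection onto the vectors fixed by $SO(V)$.

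**Preliminaries:**

**Definition 1.** A finite subset $\mathcal S$ of a compact group $\Gamma$ is *$C$-mixing* if $|\mathcal S|\le C$ and every vector $v$ of every representation satisfies
$$\max_{O\in\Gamma}\|Ov-v\|\le C\max_{O\in\mathcal S}\|Ov-v\|.$$

This implies a spectral gap. If $v$ is orthogonal to the invariant vectors, the left side is at least $\|v\|$. On such vectors the operator $\operatorname{avg}_{O\in\mathcal S}(2I+O+O^{-1})/4$ therefore has norm at most $1-1/(4C^3)$.

We use three published results.

**Fact 1** (Kassabov [13, Thm. 2], in its form for Kazhdan constants). Every alternating group $\mathrm{Alt}(k)$, $k\ge3$, has an explicit $C$-mixing subset, with $C$ independent of $k$.

**Fact 2** (Lubotzky, Phillips and Sarnak [10]). The group $SO(3)$ has an explicit $C$-mixing subset. The gap is proved there on mean-zero functions on the sphere, a space that contains every nontrivial irreducible representation of $SO(3)$.

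**Fact 3** (the gap of Kac's walk [15], [16]). In every nontrivial irreducible representation of $SO(k)$, $k\ge3$,
$$\operatorname*{avg}_{|e|=2}(I-\Pi_e)\succeq\frac{k+2}{2k(k-1)}I\succeq\frac1{2k}I .$$

**Problem Setup:** Consider the system
$$x_{k+1}=A_kx_k+B_ku_k,\qquad x_k\in\mathbb R^n,\quad 0\le k<N.$$
With the inputs stacked in $U$, we have $x_N=\Phi x_0+\mathbf BU$.

**Assumption 1.** The controllability Gramian $\mathcal G=\mathbf B\mathbf B^{\mathrm T}$ is nonsingular.

An *affine law* sets $U=Lx_0+\bar U$. It produces an affine *terminal map* $x_N=F(x_0)$. Under Assumption 1, every affine $F$ is produced by the law
$$U=\mathbf B^{\mathrm T}\mathcal G^{-1}\big(F(x_0)-\Phi x_0\big).\tag{1}$$

A *library* is a list of $K$ affine laws. A *gate* is a measurable map $\gamma$ from $\mathbb R^n$ to the probability vectors on $[K]$. The policy applies law $s$ with probability $\gamma_s(x_0)$. This is the architecture of [1], whose gates are built from the posterior probabilities of the mixture components.

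The nominal densities are
$$\rho_0^a=\sum_{i=1}^rp_i\,\mathcal N_i^0,\qquad \rho_d^a=\sum_{j=1}^tq_j\,\mathcal N_j^d,$$
with positive weights and nondegenerate Gaussian components. For $\Lambda\ge2$, let $\mathcal D_\Lambda(\rho^a)$ be the set of probability densities $\rho$ with $\rho^a/\Lambda\le\rho\le\Lambda\rho^a$. The hypothesis $|\rho-\rho^a|\le\varepsilon\rho^a$ of [1, Prop. 5] places $\rho$ in such a set whenever $\varepsilon<1$.

**Problem 1 (Exact Steering with a Fixed Library).** Given $\rho_0^a$, $\rho_d^a$ and $\Lambda$, find a smallest library with the following property. For all $\rho_0\in\mathcal D_\Lambda(\rho_0^a)$ and $\rho_d\in\mathcal D_\Lambda(\rho_d^a)$, some gate takes $x_0\sim\rho_0$ to $x_N\sim\rho_d$.

**Remark 1.** With a continuum of laws, one could draw $x_N$ from $\rho_d$ and steer to it. The difficulty in Problem 1 is that each initial state may reach only $K$ points, and these are fixed before $\rho_0$ and $\rho_d$ are known.

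## III. Uniformly Mixing Rotations

Let $|V|\ge3$. A *block partition* of $V$ consists of one marked block of size 3, 4 or 5, together with triples that cover the rest. For such a partition $\mathcal P$, put $\Pi_{\mathcal P}=\prod_{e\in\mathcal P}\Pi_e$. Let $\bar\Pi_V$ be the average of $\Pi_{\mathcal P}$ over all block partitions of $V$.

The operator $\bar\Pi_V$ describes a parallel version of Kac's walk, of the kind considered in [17]. We bound its gap by an induction on $|V|$, in the spirit of [16].

**Lemma 1.** In every representation of $SO(V)$, we have $I-\bar\Pi_V\succeq\frac1{17}(I-\Pi_V)$.

*Proof.* Let $k=|V|$. If $k\le5$, then $\bar\Pi_V=\Pi_V$. Suppose that $k\ge6$ and that the claim holds for $k-3$. It suffices to treat a nontrivial irreducible representation, in which $\Pi_V=0$.

For a triple $e$, let $W_e=\Pi_e\Pi_{V\setminus e}$. We first bound the average of these projections. Let $X_{ij}$ be the skew-adjoint generator of rotations in the $(i,j)$ plane. By Schur's lemma, the Casimir operator $-\sum_{i<j}X_{ij}^2$ equals $\omega I$ for some $\omega>0$.

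Suppose that $v=W_ev$. Then $X_{ij}v=0$ unless exactly one of $i,j$ lies in $e$. The sum $\sum_{i\in e}\|X_{ij}v\|^2$ is the same for all $j\notin e$, because $SO(V\setminus e)$ fixes $v$ and takes any of its coordinate vectors to any other. Hence this sum equals $\omega\|v\|^2/(k-3)$.

If $e'$ is a triple disjoint from $e$ and $v'=W_{e'}v'$, the Cauchy–Schwarz inequality now gives
$$\omega|\langle v,v'\rangle|=\Big|\sum_{i\in e,\,j\in e'}\langle X_{ij}v,X_{ij}v'\rangle\Big|\le\frac{3\omega}{k-3}\|v\|\|v'\|.$$
Thus $\|W_eW_{e'}\|\le3/(k-3)$.

Take $m=\lfloor k/3\rfloor$ disjoint triples. The sum of their projections has the same norm as the block matrix $(W_eW_{e'})_{e,e'}$. That norm is at most $1+3(m-1)/(k-3)\le2$. Averaging over all such families and using $m\ge k/4$, we obtain
$$\operatorname*{avg}_{|e|=3}W_e\preceq\frac8kI.\tag{2}$$

By symmetry, $\bar\Pi_V=\operatorname{avg}_{|e|=3}\Pi_e\bar\Pi_{V\setminus e}$. Since $\Pi_e$ commutes with $SO(V\setminus e)$, the induction hypothesis gives
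$$I-\Pi_e\bar\Pi_{V\setminus e}\succeq(I-\Pi_e)+\tfrac1{17}(\Pi_e-W_e)=\tfrac1{17}I+\tfrac{16}{17}(I-\Pi_e)-\tfrac1{17}W_e.$$
The operator $I-\Pi_e$ increases with $e$, so Fact 3 also holds with triples in place of pairs. Averaging over $e$ and using (2) yields
$$I-\bar\Pi_V\succeq\Big(\frac1{17}+\frac{16}{17}\cdot\frac1{2k}-\frac1{17}\cdot\frac8k\Big)I=\frac1{17}I.\qquad\blacksquare$$

It remains to replace the continuous block groups by boundedly many generators. Commutators are used for a similar purpose in wreath products in [18].

**Theorem 1.** There is an absolute constant $C$ such that $SO(n)$ has a $C$-mixing subset $\mathcal S_n$ for every $n\ge3$.

*Proof.* Fix a vector $v$ in a representation and put $d(O)=\|Ov-v\|$. Then $d(OO')\le d(O)+d(O')$ and $d(O^{-1})=d(O)$. If $\Pi$ projects onto the vectors fixed by a closed subgroup $\Gamma$, then
$$\|v-\Pi v\|\le\max_\Gamma d\le2\|v-\Pi v\|.\tag{3}$$
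Write $d_0=\max_{\mathcal S_n}d$ for the set $\mathcal S_n$ defined below. Call a set of rotations *controlled* if $d\le Cd_0$ on it.

For $n\le5$, let $\mathcal S_n$ contain a copy of the set in Fact 2 on every coordinate triple. Each element of $SO(n)$ is a product of at most ten rotations in coordinate planes, so $SO(n)$ is controlled.

For $n\ge6$, fix a block partition with marked block $e_0$ and triples $e_1,\dots,e_m$. For $A\subseteq[m]$ and $R\in SO(3)$, let $R_A$ act as $R$ on each $e_i$ with $i\in A$, and as the identity elsewhere. Put $m'=\lceil m/2\rceil$. Let $\mathcal S_n$ consist of the permutation matrices from Fact 1 for $\mathrm{Alt}(n)$, and the matrices $R_{[m']}$ with $R$ in the set from Fact 2.

*Step 1: all $R_A$ are controlled.* By Facts 1 and 2, both $\mathrm{Alt}(n)$ and $\{R_{[m']}:R\in SO(3)\}$ are controlled. Conjugating by permutations of the triples controls $R_A$ whenever $|A|=m'$. The conjugating permutation can be made even by a transposition inside $e_0$.

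Every rotation in $SO(3)$ is a commutator, namely of the rotation by half its angle and a half-turn about a perpendicular axis. Moreover,
$$[R_A,R'_{A'}]=[R,R']_{A\cap A'}.$$
Every nonempty subset of $[m]$ of size at most $m'$ is an intersection of two subsets of size $m'$. Every subset of $[m]$ is a disjoint union of at most two such sets. This proves the claim.

*Step 2: the product $\prod_{i\ge1}SO(e_i)$ is controlled.* Let $Q_A$ project onto the vectors fixed by $\{R_A:R\in SO(3)\}$. The projections $\Pi_{e_i}$ commute with one another. They also commute with each $Q_A$, because $R_A$ normalizes $SO(e_i)$. For $i\notin A$,
$$Q_{A\cup\{i\}}Q_A=\int_{SO(3)}R_{\{i\}}R_AQ_A\,dR=\Pi_{e_i}Q_A.$$
Consider a joint eigenspace of $\Pi_{e_1},\dots,\Pi_{e_m}$ on which some $\Pi_{e_i}$ vanishes. There $Q_A$ and $Q_{A\cup\{i\}}$ have orthogonal ranges, so their sum is at most $I$. Pairing the subsets in this way gives
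$$\operatorname*{avg}_{A\subseteq[m]}(I-Q_A)\succeq\tfrac12\big(I-\Pi_{e_1}\cdots\Pi_{e_m}\big).$$
Evaluate both quadratic forms at $v$. Step 1 and (3) prove the claim.

*Step 3: $SO(n)$ is controlled.* Every rotation in a coordinate plane is conjugate under $\mathrm{Alt}(n)$ to an element of $SO(e_1)$. Since $|e_0|\le5$, the group $SO(e_0)$ is controlled. Thus $\|v-\Pi_{\mathcal P}v\|\le Cd_0$ for our partition. The same bound holds for every block partition, since $\mathrm{Alt}(n)$ permutes them transitively. By Lemma 1,
$$\|v-\Pi_{[n]}v\|^2\le17\operatorname*{avg}_{\mathcal P}\|v-\Pi_{\mathcal P}v\|^2\le Cd_0^2,$$
and (3) completes the proof. $\blacksquare$

**Remark 2.** Theorem 1 also holds for $SU(n)$, $n\ge3$. The Cartan decomposition gives $SU(n)=SO(n)\,\mathbb T\,SO(n)$, where $\mathbb T$ is the diagonal torus. This torus is the product of two subtori, formed by the blocks $\operatorname{diag}(\zeta_i,\zeta_i^{-1})$ in positions $(i,i+1)$ for odd and for even $i$. Each subtorus is conjugate to a subgroup of $SO(n)$. Hence $SU(n)$ is a product of four conjugates of $SO(n)$.

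## IV. Gaussian Mixing Policies

Rotations do not change $|z|$, so further maps are needed to mix the Gaussian distribution. For an invertible matrix $F$, define
$$w_F(z)=\min\{g(z),\,|\det F|\,g(Fz)\},\qquad \mathcal E_F(f)=\int\big(f(Fz)-f(z)\big)^2w_F(z)\,dz.$$
Then $\mathcal E_F^{1/2}$ is a seminorm, and $\mathcal E_F(f)\le4\|f\|_{L^2(g)}^2$. Put
$$D(\tau)=e^{\tau/\sqrt n}I,\qquad F_*=\operatorname{diag}(2,1,\dots,1).$$

The map $F_*$ blurs the radius at a fine scale. Logarithmically many dilations handle the coarser scales. We choose them at random, as Alon and Roichman [19] do for finite groups.

**Lemma 2.** Let $n\ge3$ and $M\ge C\log n$. There are $\tau_1,\dots,\tau_M\in[-5,5]$ such that every radial $f\in L^2(g)$ satisfies
$$\operatorname{Var}_g f\le C\,\mathcal E,\qquad \mathcal E:=\mathcal E_{F_*}(f)+\mathcal E_{D(1)}(f)+\operatorname*{avg}_{a\in[M]}\mathcal E_{D(\tau_a)}(f).$$

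*Proof.* The variable $y=\sqrt n\log(|z|/\sqrt n)$ has density $p\propto e^{-V}$, where
$$V(y)=\tfrac n2\big(e^{2y/\sqrt n}-1-2y/\sqrt n\big).$$
We have $0\le V(y)\le y^2e^{2|y|}$. For $n\ge3$ we also have $V'\ge1$ on $[1,\infty)$ and $V'\le-1$ on $(-\infty,-1]$. Consequently $c\le p\le C$ on $[-9,9]$.

Write $f(z)=h(y)$ and subtract a constant so that $\int_{-2}^2h\,dy=0$. Let $\|h\|$ denote the norm in $L^2(p)$. A dilation shifts $y$, and
$$\mathcal E_{D(\tau)}(f)=\int\big(h(y+\tau)-h(y)\big)^2\min\{p(y),p(y+\tau)\}\,dy.\tag{4}$$

*Step 1: tails.* For $|y|>2$, put $y'=y-\operatorname{sign}y$. Then $p(y)\le e^{-1}p(y')$. Writing $h(y)=(h(y)-h(y'))+h(y')$ and using (4) gives
$$\|h\mathbf 1_{|y|>2}\|\le\mathcal E^{1/2}+e^{-1/2}\|h\|.$$
It follows that
$$\|h\|^2\le C\int_{-2}^2h^2\,dy+C\mathcal E.\tag{5}$$

*Step 2: small shifts.* The variable $u=\sqrt n\,|z_1|/|z|$ is independent of $y$. Its density is proportional to $(1-u^2/n)^{(n-3)/2}$ on $[0,\sqrt n]$, and is at least $c$ on $[0,1]$. The map $F_*$ increases $y$ by $\phi(u)/\sqrt n$, where
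$$\phi(u)=\tfrac n2\log(1+3u^2/n).$$
On $[0,1]$, the function $\phi$ is increasing and 3-Lipschitz, with $\phi(0)=0$ and $\phi(1)\ge\frac32\log2>1$. Hence $\phi(u)$ has density at least $c$ on $[0,1]$. If $u\le1$ and $|y|\le9$, then $z_1^2\le C$, so $w_{F_*}(z)\ge c\,g(z)$. For $\eta$ uniform on $[0,n^{-1/2}]$, we conclude that
$$\mathbb E\int_{-9}^9\big(h(y+\eta)-h(y)\big)^2dy\le C\mathcal E.\tag{6}$$

*Step 3: the interval $[-2,2]$.* Fix a smooth $\chi$ with $\mathbf 1_{[-2,2]}\le\chi\le\mathbf 1_{[-3,3]}$, and let $h_0=h\mathbf 1_{[-9,9]}$. For a random variable $\theta\in[-5,6]$, define
$$Q(\theta)=\mathbb E\int\chi(y)\big(h(y+\theta)-h(y)\big)^2dy.$$
Expanding the square gives
$$Q(\theta)=\int\chi h_0^2+\int h_0(y)^2\,\mathbb E\chi(y-\theta)\,dy-2\int\chi(y)h_0(y)\,\mathbb Eh_0(y+\theta)\,dy.$$
Suppose that the characteristic functions of two such variables $\theta,\theta'$ differ by at most $\epsilon_0$ everywhere. Fourier inversion in the second term and Plancherel's theorem in the third give
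$$|Q(\theta)-Q(\theta')|\le C\epsilon_0\|h\|^2.\tag{7}$$

Take $\theta=\tau_a+\eta$ and $\theta'=\tau+\eta$, where $a$ is uniform on $[M]$, $\tau$ is uniform on $[-5,5]$, and both are independent of $\eta$. By (4) and (6), $Q(\theta)\le C\mathcal E$. The density of $\theta'$ equals $1/10$ on $[-4,4]$, so
$$Q(\theta')\ge\frac1{10}\int_{-2}^2\!\int_{-2}^2\big(h(y)-h(y')\big)^2dy\,dy'=\frac45\int_{-2}^2h^2.$$
If (7) applies to this pair, then (5) gives $\|h\|^2\le C\mathcal E+C\epsilon_0\|h\|^2$. This proves the lemma once $\epsilon_0$ is a small enough absolute constant.

*Step 4: choice of the shifts.* Since $|\mathbb Ee^{i\xi\eta}|\le2\sqrt n/|\xi|$, the condition for (7) holds automatically when $|\xi|\ge4\sqrt n/\epsilon_0$. For the remaining $\xi$, it suffices that
$$\Big|\operatorname*{avg}_a e^{i\xi\tau_a}-\mathbb Ee^{i\xi\tau}\Big|\le\epsilon_0.$$
The left side is 10-Lipschitz in $\xi$, so it is enough to bound it by $\epsilon_0/2$ on a net of $C\sqrt n$ points. Draw the $\tau_a$ independently and uniformly from $[-5,5]$. By Hoeffding's inequality, this fails with probability at most $C\sqrt n\,e^{-cM}<1/2$. $\blacksquare$

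Next we attach a label $a\in[M]$ to the state and give each label just one of the dilations. This is the degree reduction behind the replacement product [20]. It is the reason that $\log n$ is added to $r+t$ instead of multiplying it. Let $\Omega=[M]\times\mathbb R^n$, and let $\nu$ be the product of the uniform and standard Gaussian distributions.

**Proposition 1.** Let $n\ge3$, $M\ge C\log n$ and $0<\lambda\le1/2$. There is a $\nu$-reversible Markov kernel $P$ on $\Omega$ with the following properties.

1. $\|Pf\|\le\lambda\|f\|$ for every mean-zero $f\in L^2(\nu)$.
2. Each label $a$ has a list $\mathcal L_a$ of at most $D_\lambda\le\lambda^{-C}$ pairs $(b,F)$, with $b\in[M]$ and $F$ an invertible matrix. The measure $P((a,z),\cdot)$ is carried by the points $(b,Fz)$ with $(b,F)\in\mathcal L_a$.

*Proof.* We may assume $M\ge3$. Consider the following bijections of $\Omega$:

- $(a,z)\mapsto(\sigma(a),z)$, for $\sigma$ in the set of Fact 1 for $\mathrm{Alt}(M)$;
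- $(a,z)\mapsto(a,Fz)$, for $F\in\mathcal S_n\cup\{F_*,D(1)\}$;
- the single map $(a,z)\mapsto(a,D(\tau_a)z)$.

There are $n_*\le C$ of them, each of the form $\Psi(a,z)=(\sigma(a),F_az)$. Let
$$\mathcal F(f)=\sum_\Psi\operatorname*{avg}_a\int\big(f(\Psi(a,z))-f(a,z)\big)^2w_{F_a}(z)\,dz.$$
This is a nonnegative quadratic form bounded by $4n_*\|f\|^2$.

Let $\bar f$ be the average of $f$ over $\mathrm{Alt}(M)\times SO(n)$. It is a radial function of $z$ alone. Since $w_F=g$ for orthogonal $F$, Fact 1 and Theorem 1 give $\|f-\bar f\|^2\le C\mathcal F(f)$. Hence $\mathcal F(\bar f)\le C\mathcal F(f)$, and Lemma 2 yields
$$\operatorname{Var}_\nu f=\|f-\bar f\|^2+\operatorname{Var}_\nu\bar f\le C\mathcal F(f).$$

Define a Metropolis kernel $P_1$ as follows. With probability $1/2$, stay. Otherwise choose one of the $2n_*$ maps $\Psi^{\pm1}$ uniformly, and accept the move with probability $w_F(z)/g(z)$, where $F$ is the matrix it applies to $z$.

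The identity $|\det F|\,w_{F^{-1}}(Fz)=w_F(z)$ shows that $P_1$ is reversible and that $\langle f,(I-P_1)f\rangle=\mathcal F(f)/(4n_*)$. The holding probability makes $P_1$ positive semidefinite. Its norm on mean-zero functions is therefore at most $1-c$. Take $P=P_1^\ell$ with $\ell=\lceil c^{-1}\log(1/\lambda)\rceil$, and $D_\lambda=(2n_*+1)^\ell$. $\blacksquare$

## V. Projected Gradient Solution Procedure

We now reweight the transitions of $P$ so that they connect two prescribed densities. The result is a weighted counterpart of the matching theorem of [9]. Its proof uses the level-set argument of Cheeger's inequality.

Let $\Lambda\ge2$, $\lambda=1/(9\Lambda^3)$ and $H=12\Lambda^3$. Take $P$ from Proposition 1, and let $X\sim\nu$ and $Y\sim P(X,\cdot)$. Let $\alpha,\beta$ be probability densities with respect to $\nu$, with values in $[1/\Lambda,\Lambda]$.

For a measurable weight $h:\Omega^2\to[0,H]$, define the residuals
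$$u(x)=\alpha(x)-\int h(x,y)P(x,dy),\qquad v(y)=\int h(x,y)P(y,dx)-\beta(y),$$
and put $\mathcal R(h)=\|u\|^2+\|v\|^2$. By reversibility, the two integrals are the conditional expectations of $h(X,Y)$ given $X=x$ and given $Y=y$. Starting from $h_0=1$, iterate
$$h_{\ell+1}(x,y)=\operatorname{clip}_{[0,H]}\Big(h_\ell(x,y)+\tfrac12\big(u_\ell(x)-v_\ell(y)\big)\Big),\tag{8}$$
where $u_\ell,v_\ell$ are the residuals of $h_\ell$.

**Proposition 2.** The iterates satisfy $\mathcal R(h_\ell)\le2\Lambda^2\big(1-(96\Lambda^4)^{-2}\big)^\ell$. The variables $h_\ell(X,Y)$ converge in $L^2$ to $h_\infty(X,Y)$ for a weight $h_\infty$ with $\mathcal R(h_\infty)=0$.

*Proof. Step 1: a cut inequality.* For measurable $A,B\subseteq\Omega$ with measures $\nu_A,\nu_B$, put
$$Z(A,B)=H\,\mathbb P(X\in A,Y\notin B)+\int_B\beta\,d\nu-\int_A\alpha\,d\nu.$$
We claim that
$$Z(A,B)\ge\frac1{4\Lambda}\min\{\nu_A+\nu_B,\ 2-\nu_A-\nu_B\}.\tag{9}$$
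Both sides are unchanged if $(X,Y,\alpha,\beta,A,B)$ is replaced by $(Y,X,\beta,\alpha,B^c,A^c)$. So we may assume $\nu_A+\nu_B\le1$.

If $\nu_B\ge2\Lambda^2\nu_A$, then $Z\ge\nu_B/\Lambda-\Lambda\nu_A\ge\nu_B/(2\Lambda)$, which implies (9).

Otherwise $1-\nu_B\ge\nu_A>\nu_B/(2\Lambda^2)$, so $1-\nu_B\ge1/(3\Lambda^2)$. Property 1 of $P$ gives
$$\mathbb P(X\in A,Y\notin B)\ge\nu_A(1-\nu_B)-\lambda\sqrt{\nu_A\nu_B}\ge\Big(\frac13-\frac{\sqrt2}9\Big)\frac{\nu_A}{\Lambda^2}\ge\frac{\nu_A}{6\Lambda^2}.$$
Thus $Z\ge2\Lambda\nu_A-\Lambda\nu_A\ge(\nu_A+\nu_B)/(3\Lambda)$, and (9) again follows.

*Step 2: room for improvement.* Fix an iterate $h$ with residuals $u,v$, and let $d=u(X)-v(Y)$. Put $\kappa=H-h(X,Y)$ if $d>0$, and $\kappa=h(X,Y)$ otherwise. For $s\in\mathbb R$, take $A=\{u>s\}$ and $B=\{v>s\}$. Then
$$\begin{aligned}\mathbb E\big[\kappa\,|\mathbf 1_A(X)-\mathbf 1_B(Y)|\big]&=H\,\mathbb P(X\in A,Y\notin B)+\mathbb E\big[h\,(\mathbf 1_B(Y)-\mathbf 1_A(X))\big]\\&=Z(A,B)+\int_Au\,d\nu+\int_Bv\,d\nu\ \ge\ Z(A,B).\end{aligned}\tag{10}$$
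The last inequality is immediate for $s\ge0$. For $s<0$ it follows by passing to complements, since $\int u\,d\nu+\int v\,d\nu=0$.

Choose $s_0$ so that $\nu_A+\nu_B\le1$ for $s>s_0$ and $\nu_A+\nu_B\ge1$ for $s<s_0$. Put
$$\psi(s)=(s-s_0)|s-s_0|,\qquad W=\|u-s_0\|^2+\|v-s_0\|^2=\mathcal R(h)+2s_0^2.$$
Combine (9) with (10), multiply by $2|s-s_0|$, and integrate over $s$. This gives
$$\frac W{4\Lambda}\le\mathbb E\big[\kappa\,|\psi(u(X))-\psi(v(Y))|\big]\le\mathbb E\big[\kappa|d|\,(|u(X)-s_0|+|v(Y)-s_0|)\big]\le\|\kappa d\|\sqrt{2W}.$$
Therefore $\|\kappa d\|^2\ge\mathcal R(h)/(32\Lambda^2)$.

*Step 3: descent.* The increment in (8) is $\Delta=\operatorname{sign}(d)\min\{|d|/2,\kappa\}$. Since $|d|\le2H$ and $\kappa\le H$, we have $\kappa|d|\le2H|\Delta|$. Hence
$$\|\Delta\|^2\ge\mathcal R(h)/(128\Lambda^2H^2).$$
Conditional expectations are contractions and $d\Delta\ge2\Delta^2$, so
$$\mathcal R(h+\Delta)\le\mathcal R(h)-2\,\mathbb E[d\Delta]+2\|\Delta\|^2\le\mathcal R(h)-2\|\Delta\|^2.$$
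These inequalities and $\mathcal R(h_0)\le2\Lambda^2$ give the stated rate. They also give $\|\Delta\|^2\le\mathcal R(h)/2$, so the increments are summable in $L^2$. Since $\mathcal R$ is continuous in $L^2$, it vanishes at the limit. $\blacksquare$

For a weight $h$, let $P_h(x,dy)$ be $h(x,y)P(x,dy)$ normalized to have total mass one. Where that mass is zero, let $P_h(x,\cdot)=P(x,\cdot)$. This kernel takes the density $\alpha-u$ to $\beta+v$. It therefore takes $\alpha$ to a density $\beta'$ with
$$\|\beta'-\beta\|_{L^1(\nu)}\le\|u\|_{L^1(\nu)}+\|v\|_{L^1(\nu)}\le\sqrt{2\mathcal R(h)}.\tag{11}$$

## VI. Exact Steering Policies

### A. Construction of the Library and the Gate

**Theorem 2.** Let Assumption 1 hold, with $n\ge3$ and $\Lambda\ge2$. There is a library of at most
$$\Lambda^C\,(r+t+\log n)$$
affine laws, depending only on the system, the nominal mixtures and $\Lambda$, such that the following hold for all $\rho_0\in\mathcal D_\Lambda(\rho_0^a)$ and $\rho_d\in\mathcal D_\Lambda(\rho_d^a)$.

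(a) Some gate steers $\rho_0$ exactly to $\rho_d$.

(b) For each $\delta\in(0,1/2]$, some gate steers $\rho_0$ to within $\delta$ of $\rho_d$ in $L^1$ and can be sampled at any $x_0$ with at most $(r+t)\delta^{-C_\Lambda}$ evaluations of $\rho_0$ and $\rho_d$. Once the library has been constructed, this takes $\mathrm{poly}(n,r,t)\,\delta^{-C_\Lambda}$ real operations, including exponentials. The constant $C_\Lambda$ depends only on $\Lambda$.

*Proof. The library.* Take $M=r+t+\lceil C\log n\rceil$ and $\lambda=1/(9\Lambda^3)$ in Proposition 1. Let $T_i^0$ and $T_j^d$ be invertible affine maps that take $g$ to $\mathcal N_i^0$ and $\mathcal N_j^d$.

Divide $[0,1]$ into consecutive intervals of lengths $p_i$, and also into $M$ equal intervals. Let $\pi^0_{ia}$ be the length of the overlap of the $i$th interval of the first division with the $a$th interval of the second. Then
$$\sum_a\pi^0_{ia}=p_i,\qquad\sum_i\pi^0_{ia}=1/M,$$
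and at most $r+M\le2M$ entries are positive. Define $\pi^d_{jb}$ from the $q_j$ in the same way, allowing a cyclic shift of the index $b$.

The library consists of the laws (1) for the terminal maps
$$T_j^d\circ F\circ(T_i^0)^{-1},\qquad\pi^0_{ia}>0,\quad(b,F)\in\mathcal L_a,\quad\pi^d_{jb}>0.\tag{12}$$
There are at most $2MD_\lambda$ choices of $(i,a,b,F)$. Averaged over the cyclic shifts, each choice admits at most two values of $j$. Some shift therefore gives at most $4MD_\lambda\le\Lambda^C(r+t+\log n)$ laws.

*The gate.* Put $f_0=\rho_0/\rho_0^a$ and $f_d=\rho_d/\rho_d^a$, and define
$$\alpha(a,z)=M\sum_i\pi^0_{ia}f_0(T_i^0z),\qquad\beta(b,z)=M\sum_j\pi^d_{jb}f_d(T_j^dz).$$
These are probability densities with respect to $\nu$. They take values in $[1/\Lambda,\Lambda]$, because they are convex combinations of values of $f_0$ and $f_d$. Let $h=h_\infty$ be given by Proposition 2. On observing $x_0$, make three draws.

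1. Draw $(i,a)$ with probability $\pi^0_{ia}\mathcal N_i^0(x_0)/\rho_0^a(x_0)$, and set $z=(T_i^0)^{-1}x_0$.
2. Draw $(b,z')$ from $P_h((a,z),\cdot)$, and take the first entry $(b,F)\in\mathcal L_a$ with $z'=Fz$.
3. Draw $j$ with probability $M\pi^d_{jb}f_d(T_j^dz')/\beta(b,z')$.

Then apply the corresponding law in (12), so that $x_N=T_j^dz'$.

The triple $(i,a,z)$ has density $\pi^0_{ia}f_0(T_i^0z)g(z)$, so $(a,z)$ has density $\alpha$ with respect to $\nu$. By (11), $(b,z')$ has density $\beta$. Hence $(j,b,z')$ has density $\pi^d_{jb}f_d(T_j^dz')g(z')$. Summing over $b$ and $j$ shows that $x_N$ has density
$$\sum_jq_j\,\mathcal N_j^d\,f_d=\rho_d.$$
This proves (a).

For (b), use $h=h_\ell$ with $\ell=\lceil C\Lambda^8\log(\Lambda/\delta)\rceil$. By Proposition 2 and (11), the $L^1$ error after the second draw is at most $\delta$. The remaining steps cannot increase it.

By (8), one value of $h_\ell$ requires at most $2D_\lambda+1$ values of $h_{\ell-1}$ and one value each of $\alpha$ and $\beta$. The second draw requires at most $D_\lambda$ values of $h_\ell$. In total, at most $\delta^{-C_\Lambda}$ values of $\alpha$ and $\beta$ are needed. Each takes at most $r+t$ density evaluations and $\mathrm{poly}(n,r,t)$ operations. The transition probabilities of $P$ are obtained by enumerating the Metropolis steps, whose number depends only on $\Lambda$. $\blacksquare$

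### B. Total Cost and Step Cost Constraints

Let $J_k$ be the quadratic stage costs of [1]. Under any law of the form (1), the states and inputs are the same linear functions of $(x_0,x_N)$. Hence
$$J_k\le c_k(1+|x_0|^2+|x_N|^2),$$
where $c_k$ depends only on the system and the cost. Let $m_0=\int|x|^2\rho_0^a$ and $m_d=\int|x|^2\rho_d^a$.

**Corollary 1.** Let Assumption 1 hold, with $n\ge3$. Suppose that a nominal randomized affine policy steers $\rho_0^a$ to $\rho_d^a$ with expected stage costs $J_k^a$. One can add a fixed set of at most $C(r+t+\log n)$ laws to its library so that the following holds. For every $\varepsilon\in(0,1/2]$ and all probability densities with
$$|\rho_0-\rho_0^a|\le\varepsilon\rho_0^a,\qquad|\rho_d-\rho_d^a|\le\varepsilon\rho_d^a,$$
some gate steers $\rho_0$ exactly to $\rho_d$, follows the nominal policy with probability $1-2\varepsilon$, and satisfies
$$\mathbb E[J_k]\le(1-2\varepsilon)J_k^a+3\varepsilon\,c_k(1+m_0+m_d)\qquad\text{for all }k.$$

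*Proof.* Add the library of Theorem 2 for $\Lambda=2$. Write
$$\rho_0=(1-2\varepsilon)\rho_0^a+2\varepsilon\tilde\rho_0,\qquad\rho_d=(1-2\varepsilon)\rho_d^a+2\varepsilon\tilde\rho_d.$$
The probability densities $\tilde\rho_0$ and $\tilde\rho_d$ lie between $1/2$ and $3/2$ times the nominal ones. Run the nominal policy with probability $(1-2\varepsilon)\rho_0^a(x_0)/\rho_0(x_0)$. Otherwise use the exact gate for $(\tilde\rho_0,\tilde\rho_d)$.

The first branch has total probability $1-2\varepsilon$, and on it $x_0\sim\rho_0^a$. On the second branch $x_0\sim\tilde\rho_0$, and the expected stage cost is at most $c_k(1+\frac32m_0+\frac32m_d)$. Adding the branches gives the terminal density and the cost bound. $\blacksquare$

**Remark 3.** The nominal policy may be the LP solution of [1, Thm. 1]. It may also be a feasible policy for the constrained Problems 3 and 4 of [1], with $\rho_d^a$ taken to be its terminal mixture. Constraints that hold strictly for the nominal policy remain valid for small $\varepsilon$.

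## VII. Lower Bounds on the Number of Laws

Suppose that a policy steers a density $\rho_0$ to a density $\rho_d$. Laws with singular terminal maps are then used with probability zero, so we discard them. The joint density of the selected index $s$ and the initial state satisfies, almost everywhere,
$$\gamma_s(x)\rho_0(x)\le\min\{\rho_0(x),\ |\det F_s|\,\rho_d(F_sx)\}.\tag{13}$$

It follows that each law changes the log-density along a trajectory by nearly a constant. Along this one coordinate the laws act as translations. We can then use the familiar argument that abelian Cayley graphs need logarithmic degree in order to expand (see [19]).

**Proposition 3.** Let $0<\varepsilon\le1/2$, and let $n$ be sufficiently large in terms of $\varepsilon$. Let $\rho_0$ be any probability density, and let $\rho_d^a$ be any GMM with $t\le\exp(n^{1/4})$ components. If a library of $K$ laws steers $\rho_0$ exactly to every probability density $\rho_d$ with $|\rho_d-\rho_d^a|\le\varepsilon\rho_d^a$, then
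$$K>\frac{\log n}{8\log\lceil100/\varepsilon\rceil}.$$

*Proof.* Put $Q=\lceil100/\varepsilon\rceil$ and suppose that $Q^K\le n^{1/8}$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le k\le Q^K$ such that, for $\xi=4k/\sqrt n$, every number $\xi\log|\det F_s|$ is within $2\pi/Q$ of $2\pi\mathbb Z$. Note that $4n^{-1/2}\le\xi\le4n^{-3/8}$.

Let $Y_0=-\log\rho_0$ and $Y_d=-\log\rho_d^a$. Fix an admissible target and a gate that reaches it, and put
$$Z=Y_d(x_N)-Y_0(x_0)-\log|\det F_s|.$$
We apply (13) with $\rho_d\le2\rho_d^a$. Where $Z>u$, the joint density is at most $2e^{-u}\rho_0(x)$. Where $Z<-u$, it is at most $e^{-u}|\det F_s|\rho_d^a(F_sx)$. Thus $\mathbb P(|Z|>u)\le3Ke^{-u}$, and $\mathbb E|Z|\le1+\log(3K)$. With $w=e^{i\xi Y_d}$, it follows that
$$\Big|\int w\rho_d-\int e^{i\xi Y_0}\rho_0\Big|\le\frac{2\pi}Q+\xi\big(1+\log(3K)\big).$$
The second integral does not depend on the target, and $\rho_d^a$ is itself admissible. Since $K\le\log n$, every admissible $\rho_d$ satisfies, for large $n$,
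$$\Big|\int w\,(\rho_d-\rho_d^a)\Big|\le\frac{4\pi}Q+o(1)<0.13\,\varepsilon.\tag{14}$$

Let $w_0=\int w\rho_d^a$. Draw $j$ with probabilities $q_j$, draw $z\sim g$ independently, and set $y=T_j^dz$. Then
$$Y_d(y)=b_j+\tfrac12|z|^2+\log\mathbb P(j\mid y),$$
where $b_j$ depends only on $j$. The mean absolute value of the last term is a conditional entropy, so it is at most $\log t$. Therefore, for large $n$,
$$|w_0|\le(1+\xi^2)^{-n/4}+\xi\log t\le\tfrac15+4n^{-1/8}\le\tfrac12.$$

Let $\varphi$ be the real or the imaginary part of $w-w_0$, whichever has the larger variance under $\rho_d^a$. Then $\varphi$ has mean zero, $|\varphi|\le2$, and $\int\varphi^2\rho_d^a\ge\frac12(1-|w_0|^2)\ge\frac38$. The target $\rho_d=(1+\varepsilon\varphi/2)\rho_d^a$ is admissible. It makes the left side of (14) at least $3\varepsilon/16$, which is a contradiction. $\blacksquare$

**Theorem 3.** Let Assumption 1 hold, with $n\ge3$ and $\Lambda\ge2$. Let $K^\star$ be the optimal library size in Problem 1, maximized over nominal mixtures with at most $r$ and $t$ components. Then
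$$c\,(r+t+\log n)\le K^\star\le\Lambda^C(r+t+\log n).$$

*Proof.* The upper bound is Theorem 2. Proposition 3, applied to single Gaussians with $\varepsilon=1/2$, gives $K^\star\ge c\log n$ for large $n$. For bounded $n$, the same bound follows from $K^\star\ge1$. It remains to show that $K^\star\ge k:=\max\{r,t\}$.

On the side that allows $k$ components, take the equal mixture $\rho$ of Gaussians with identity covariance and means $(jR,0,\dots,0)$, $j\in[k]$. On the other side take $g$. If $K$ laws steer one to the other, then (13) shows that $\rho$ is bounded by a sum of $K$ Gaussian probability densities.

Each slab $\{x:|x^{(1)}-jR|\le1\}$, where $x^{(1)}$ is the first coordinate, has $\rho$-mass at least $1/(2k)$. If $K<k$, one of the $K$ Gaussians must therefore give mass at least $\eta=1/(2k^2)$ to two different slabs. Its first coordinate then has standard deviation at most $1/\eta$. By Chebyshev's inequality, both slabs lie within $\eta^{-3/2}$ of its mean. This is impossible if we choose $R>2+2\eta^{-3/2}$. $\blacksquare$

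## VIII. Conclusion

For controllable noise-free linear systems with $n\ge3$, randomized affine policies can steer exactly between all densities within a fixed factor of two nominal mixtures. In the worst case, $\Theta(r+t+\log n)$ laws are necessary and sufficient. Once $r+t\ge\log n$, this is the same order as is needed for the mixtures themselves. The mild dependence on the dimension comes from a uniform spectral gap in $SO(n)$.

The constants are absolute but large, and we have not optimized them or tested the policy numerically. The gate requires pointwise evaluations of the true densities, and the exact gate is the limit of iteration (8). The two-sided bound on the densities excludes compactly supported endpoints. The cost guarantee compares with the nominal policy, not with the optimum over all policies. The sharp dependence on $\Lambda$ and $\varepsilon$, and the extension to process noise, are left open.

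## References

[1] I. M. Balci and E. Bakolas, "Constrained multi-modal density control of linear systems via covariance steering theory," arXiv:2501.02866, 2025.

[2] Y. Chen, T. T. Georgiou, and M. Pavon, "Optimal steering of a linear stochastic system to a final probability distribution, Part I," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[3] Y. Chen, T. T. Georgiou, and A. Tannenbaum, "Optimal transport for Gaussian mixture models," *IEEE Access*, vol. 7, 2019.

[4] J. Delon and A. Desolneux, "A Wasserstein-type distance in the space of Gaussian mixture models," *SIAM J. Imaging Sci.*, vol. 13, 2020.

[5] G. Rapakoulias, F. Liu, and P. Tsiotras, "Schrödinger bridges and density steering problems for Gaussian mixtures models in discrete-time," arXiv:2604.01144, 2026.

[6] M. Mosso, G. Rapakoulias, Y. Guan, and P. Tsiotras, "Nonlinear stochastic density steering via Gaussian mixture Schrödinger bridges and multiple linearizations," arXiv:2604.15576, 2026.

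[7] V. Sivaramakrishnan, J. Y. Pilipovsky, and S. A. Phillips, "Gaussian-mixture steering of linear time-varying systems under mixture noise preview," arXiv:2611.36735, 2026.

[8] Ł. Grabowski, A. Máthé, and O. Pikhurko, "Measurable equidecompositions for group actions with an expansion property," arXiv:1601.02958, 2016.

[9] R. Lyons and F. Nazarov, "Perfect matchings as IID factors on non-amenable groups," *European J. Combin.*, vol. 32, 2011.

[10] A. Lubotzky, R. Phillips, and P. Sarnak, "Hecke operators and distributing points on the sphere," Parts I and II, *Comm. Pure Appl. Math.*, vol. 39, 1986, and vol. 40, 1987.

[11] P. Sarnak, *Some Applications of Modular Forms*. Cambridge Univ. Press, 1990.

[12] E. Breuillard and A. Lubotzky, "Expansion in simple groups," arXiv:1807.03879, 2018.

[13] M. Kassabov, "Symmetric groups and expander graphs," *Invent. Math.*, vol. 170, 2007; arXiv:math/0505624.

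[14] C.-F. Chen, J. Haah, J. Haferkamp, Y. Liu, T. Metger, and X. Tan, "Incompressibility and spectral gaps of random circuits," arXiv:2406.07478, 2024.

[15] D. K. Maslen, "The eigenvalues of Kac's master equation," *Math. Z.*, vol. 243, 2003.

[16] E. A. Carlen, M. C. Carvalho, and M. Loss, "Determination of the spectral gap for Kac's master equation and related stochastic evolution," *Acta Math.*, vol. 191, 2003.

[17] C. Lu, M. Qin, F. Song, P. Yao, and M. Zhao, "Quantum pseudorandom scramblers," arXiv:2309.08941, 2023.

[18] E. Rozenman, A. Shalev, and A. Wigderson, "Iterative construction of Cayley expander graphs," *Theory of Computing*, vol. 2, 2006.

[19] N. Alon and Y. Roichman, "Random Cayley graphs and expanders," *Random Structures Algorithms*, vol. 5, 1994.

[20] O. Reingold, S. Vadhan, and A. Wigderson, "Entropy waves, the zig-zag graph product, and new constant-degree expanders," *Ann. of Math.*, vol. 155, 2002.
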